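# Best Arm Identification for Shifting Means with Biased Coins

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Shifting Means model of Zierahn et al. (2026), an adversary moves the means of all arms by a common offset, and the best arm can only be identified by randomising. We ask how good the randomness has to be. We allow each of the learner's coins to be guessable with probability up to $2^{-\kappa}$. For $\kappa<1$, no fair bit can be extracted from such coins. We show that every learner that draws each arm from fresh coins, including the existing algorithm ISM, is then unsafe or fails to stop on small gaps. We propose Condense and Reseed (CAR). For means bounded by $U$ and $\sigma^2$-sub-Gaussian noise, at high confidence and small gaps, CAR has the sample complexity of a stationary Gaussian bandit with variance

$$\max\{\sigma^2+U^2,\ U^2/\kappa\}.$$

Biased coins are therefore free as long as $\kappa\ge U^2/(\sigma^2+U^2)$. The reason is that rewards outside $[-U,U]$ certify randomness that the adversary does not control, and this randomness can repair the coins. We prove a matching lower bound, constant included, for two arms. It extends to any number of arms for learners that, like ISM and CAR, stay correct when the gaps vary.

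## 1 Introduction

In fixed-confidence Best Arm Identification (BAI), a learner samples $K$ arms until it can name the one with the largest mean, with error probability at most $\delta$. For stationary rewards the optimal sample complexity as $\delta\to0$ is known, and a deterministic learner attains it (Garivier and Kaufmann, 2016).

Zierahn et al. (2026) introduced Shifting Means, in which the gaps between arms are constant while an adversary picks a bounded common shift in each round. The adversary can cancel the gap of any arm that it predicts, so the learner must randomise. Their algorithm ISM does so, and divides each reward by the probability with which its arm was drawn.

This requires those probabilities to be known exactly. With two arms and a shift near $U$, a coin of bias $\gamma$ moves the estimated gap by about $2\gamma U$, however many samples are taken. A constant bias is easy to remove. A bias that changes from coin to coin is not: no function of such coins is less biased, in the worst case, than a single coin (Santha and Vazirani, 1986).

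One might conclude that gaps below about $\gamma U$ cannot be resolved. We show that every gap can be resolved, and we determine the price.

**Contributions.** Let $\kappa\in(0,1]$ be the min-entropy per coin. We say that a learner has *effective variance* $V$ if, for small $\delta$ and small gaps, it needs as many samples as an optimal learner in a stationary Gaussian bandit of variance $V$.

1. We show that two natural designs fail. Drawing each arm from fresh coins cannot resolve small gaps (Proposition 1). Computing the whole arm sequence from the coins alone has effective variance at least $\sigma^2+U^2/\kappa$ (Proposition 2).

2. We propose CAR, prove that it is $\delta$-correct, and show that its effective variance is at most $\max\{\sigma^2+U^2,U^2/\kappa\}$, up to a tolerance that can be made arbitrarily small (Theorem 7). CAR does not assume that any noise is present.

3. We prove matching lower bounds (Theorem 10 and Corollary 11). The term $U^2/\kappa$ comes from a two-sided estimate: biased coins turn expectations into $L^{1/\kappa}$ norms (Lemmas 3 and 8). For fair coins, our bound raises the constant $\sigma^2+U^2/\pi^2$ of Zierahn et al. to the optimal $\sigma^2+U^2$.

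**Limitations.** Correctness holds for every $\delta$ and all gaps, but optimality is asymptotic: first $\delta\to0$, then the gaps shrink. CAR uses two lookup tables obtained by the probabilistic method, and is not computationally efficient. In one case our bounds match only up to a factor $\pi^2$. This is when $K\ge3$, $\kappa<U^2/(\sigma^2+U^2)$, and correctness is required only for constant gaps.

**Related Work.** The closest work is Zierahn et al. (2026). Their analysis places the effective variance for fair coins between $\sigma^2+U^2/\pi^2$ and $\sigma^2+U^2$. Common shifts also appear in semiparametric bandits (Krishnamurthy et al., 2018; Kim, 2026), and randomisation is essential in adversarial BAI (Abbasi-Yadkori et al., 2018). All of these works assume exact sampling probabilities. In observational studies, a bounded unknown bias in treatment assignment does impose a resolution limit (Rosenbaum, 2004), and Proposition 1 is a statement of that kind.

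Our coins are those of Santha and Vazirani (1986). They are insufficient for much of cryptography (Dodis et al., 2004), although some differential privacy survives (Dodis et al., 2012). Doron et al. (2023) and Goodman et al. (2024) showed that such coins can be *condensed* deterministically into strings of nearly full entropy, and our first table follows that idea. The exact constant needs the sharp exponent of Lemma 3, and Proposition 2 shows that condensing alone cannot reach it. Moment bounds for weak keys appear in Dodis and Yu (2013). Lemma 8 is related to the study of extremal events by Beigi et al. (2017).

Our second table is a two-source extractor in the sense of Chor and Goldreich (1988). We use it as in device-independent randomness amplification (Colbeck and Renner, 2012; Brandão et al., 2016), with the bound on the means in the role of the Bell inequality. The outer guess-and-verify loop follows Karnin (2016).

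**Outline of the paper.** Section 2 defines the model, and Section 3 gives the negative results. Section 4 presents CAR, Section 5 the lower bounds, and Section 6 concludes. Proofs are in the appendices.

## 2 Setup and Notation for Shifting Means with Biased Coins

Fix $K\ge2$, $U>0$, $\sigma>0$ and $\kappa\in(0,1]$, all known to the learner. In round $t$ the learner picks $A_t\in[K]$ and observes $X_t=X_{t,A_t}$. The history is $H_t=(A_1,X_1,\dots,A_t,X_t)$. An *instance* draws a latent shift $B_t$ and potential rewards $(X_{t,a})_a$ from a law that depends only on $H_{t-1}$. In particular, it sees neither $A_t$ nor the learner's coins. Write $\mu_{t,a}=\mathbb E[X_{t,a}\mid H_{t-1},B_t]$.

**Assumption 1** (Zierahn et al., 2026). There is a gap vector $\boldsymbol\Delta\ge0$ with a unique zero entry $a^*$ such that, for all $t$ and $a$:

- (a) $|\mu_{t,a}|\le U$;
- (b) $X_{t,a}-\mu_{t,a}$ is $\sigma^2$-sub-Gaussian given $H_{t-1}$ and $B_t$;
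- (c) $\mu_{t,a}=B_t-\Delta_a$.

A *learner* is a deterministic procedure that reads finitely many binary coins in each round. It stops at a time $\tau$ and recommends an arm $\tilde a$.

**Assumption 2.** The coins come from a *$\kappa$-source*: given the earlier coins and the history, each coin takes either value with probability at most $2^{-\kappa}$.

Fair coins are a $\kappa$-source for every $\kappa$. A learner is *$\delta$-correct* if $\mathbb P\{\tau<\infty,\ \tilde a\ne a^*\}\le\delta$ for every instance and every $\kappa$-source. Since this covers every pair, the instance and the source may be coordinated in advance.

A learner is *robustly $\delta$-correct* if the same holds when (c) is weakened to $\mu_{t,a^*}>\mu_{t,a}$ for all $t$ and all $a\ne a^*$. Zierahn et al. observe that ISM with fair coins is correct on this larger class.

The characteristic time of a stationary Gaussian bandit with unit variance is given by

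$$\frac1{T^*(\boldsymbol\Delta)}=\max_{\boldsymbol w}\min_{b\ne a^*}\frac{W_b\Delta_b^2}{2},\qquad W_b=\frac{w_{a^*}w_b}{w_{a^*}+w_b},\tag{1}$$

where $\boldsymbol w$ ranges over probability vectors (Garivier and Kaufmann, 2016). A maximiser has positive entries. It also equalises the $K-1$ terms, since otherwise moving weight from a slack arm to $a^*$ would raise the minimum. Throughout,

$$p=1/\kappa,\qquad V=\max\{\sigma^2+U^2,\ U^2/\kappa\}.$$

Our target is $\mathbb E[\tau]\approx V\,T^*(\boldsymbol\Delta)\ln\frac1\delta$.

## 3 Fresh Coins and Fixed Plans Fail

Say that a learner *uses fresh coins* if $A_t$ is determined by $H_{t-1}$ and the coins read in round $t$, while $\tau$ and $\tilde a$ are determined by the history. This covers ISM when each arm is drawn from new coins, whatever debiasing routine is applied to them.

**Proposition 1.** Let $\kappa<1$. For every gap vector with $\max_a\Delta_a$ small enough, there is an instance on which every $\delta$-correct learner that uses fresh coins has $\mathbb P\{\tau<\infty\}\le2\delta$, even when its coins happen to be fair.

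ISM does stop when its coins are fair, so for small $\delta$ it is not $\delta$-correct under Assumption 2.

Coins must therefore be pooled across rounds. Say that a learner *follows a fixed plan* if its arm sequence is a function of the coin sequence alone. For two arms and fair coins this restriction costs nothing to leading order, because uniform sampling is optimal. With biased coins it has a cost.

**Proposition 2.** Let $K=2$, $\kappa<1$ and $\zeta>0$. For every small enough gap $\Delta$, there is an instance on which $\delta$-correct learners that follow a fixed plan satisfy, with fair coins,

$$\liminf_{\delta\to0}\frac{\mathbb E[\tau]}{\ln(1/\delta)}\ge\Big(\sigma^2+\frac{U^2}\kappa-\zeta\Big)\frac8{\Delta^2}.$$

Here $8/\Delta^2=T^*(\boldsymbol\Delta)$, and $\sigma^2+U^2/\kappa>V$. To reach $V$, the learner must feed the rewards back into its randomisation. Both propositions are proved in Appendix A.

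## 4 Design and Sample Complexity Analysis of the CAR Strategy

We first construct two tables, then a test that verifies a guess of the gaps, and finally the full learner.

### 4.1 Condensing and Reseeding

Let $\rho$ be a positive probability distribution on a finite set $\Omega$ with $|\Omega|\ge2$. We would like to sample from $\rho$. The first table does so in a weak sense.

**Lemma 3.** Let $D=\lceil\log_2(1/\min_x\rho(x))\rceil$ and $n=\lceil3D/\kappa\rceil$. There is a map $F:\{0,1\}^n\to\Omega$ such that, for $n$ coins $\omega$ from any $\kappa$-source and every $f:\Omega\to[0,\infty)$,

$$\mathbb E f(F(\omega))\le2n^2\,\|f\|_{L^p(\rho)}.$$

The exponent $p$ cannot be lowered, as Lemma 8 will show. The second table samples from $\rho$ almost exactly, provided that an auxiliary input avoids a short list. The auxiliary input may be public.

**Lemma 4.** Let $\mathcal Y$ be a finite set and $\alpha\in(0,1)$. Put

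$$N=\Big\lceil\frac{|\Omega|+\log_2|\mathcal Y|}{\alpha^2}\Big\rceil,\qquad r=\Big\lceil\frac{\log_2N}\kappa\Big\rceil,\qquad M=\Big\lceil\frac r{\alpha^2}\Big\rceil.$$

There is a map $G:\{0,1\}^r\times\mathcal Y\to\Omega$ with the following property. For $r$ coins $\xi$ from any $\kappa$-source, the law of $G(\xi,y)$ is within total variation distance $\alpha$ of $\rho$ for all but at most $M$ values of $y$.

The proofs are in Appendix B.

### 4.2 The Test for Guessed Gaps

Fix a tolerance $\eta\in(0,1/18]$ and a gap cap $d>0$. We take $d$ small enough in terms of $\eta,U,\sigma,\kappa$, as specified in Appendix C.

Call round $t$ an *overshoot* if $|X_t|>(1+\eta)U$. No shift can force an overshoot of a given sign, because (a) and (b) imply, for each sign,

$$\mathbb P\{\pm X_{t,a}>(1+\eta)U\mid H_{t-1}\}\le e^{-\eta^2U^2/(2\sigma^2)}.\tag{2}$$

The adversary thus faces a dilemma. If overshoots are common, their pattern is unpredictable, and Lemma 4 turns it into nearly perfect randomisation. The variance is then $\sigma^2+U^2$. If overshoots are rare, the rewards have second moment at most about $U^2$, and the biased coins inflate this to $U^2/\kappa$.

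The test receives a candidate $\hat a$, guessed gaps $g_b\in(0,d]$ for $b\ne\hat a$, and a level $\ell>0$. Let $\boldsymbol w$ and $W_b$ be optimal in (1) for $\boldsymbol g$, with $\hat a$ as the best arm. Set

$$\Gamma=\frac1{V\,T^*(\boldsymbol g)},\qquad T=\Big\lceil\frac{(1+12\eta)\ell}\Gamma\Big\rceil.$$

A *plan* is an element of $\Omega=[K]^T$. Take $F$ and $G$, with their parameters $n,r,M$, for $\rho=\boldsymbol w^{\otimes T}$, $\mathcal Y=\{-1,0,1\}^T$ and $\alpha=e^{-\ell}$. Let

$$k=\Big\lceil\frac{2\sigma^2}{\eta^2U^2}(\ell+\ln M)\Big\rceil.$$

Number the rounds of the test $1,\dots,T$. The arms are chosen as follows.

1. Read $n$ coins $\omega$. Then read $r$ more coins $\xi$ and set them aside.
2. **Condense.** Follow the plan $F(\omega)$ up to round $t_0$, the round of the $k$-th overshoot. If there are fewer than $k$ overshoots, put $t_0=T$.
3. **Reseed.** Let $Y_t=\operatorname{sign}(X_t)$ for overshoots $t\le t_0$, and $Y_t=0$ for all other $t$. In rounds $t>t_0$, follow the plan $G(\xi,Y)$.

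For $b\ne\hat a$, define the importance weight and the evidence

$$c_b(a)=\frac{W_bg_b}V\Big(\frac{\mathbb I\{a=\hat a\}}{w_{\hat a}}-\frac{\mathbb I\{a=b\}}{w_b}\Big),\qquad x_{t,b}=c_b(A_t)X_t,$$

$$z_{t,b}=x_{t,b}-\frac{x_{t,b}^2}2-\eta\Gamma-\mathbb I\{t\le t_0\}\frac{(p-1)U^2}V\Gamma.\tag{3}$$

The last term pays for the biased coins, and it is dropped after reseeding. The test *accepts* if

$$\min_{b\ne\hat a}\ \sum_{t=1}^Tz_{t,b}\ \ge\ \ell+\ln(2n^2).$$

The next two results hold conditionally on everything that happened before the test.

**Theorem 5.** Suppose that (a) and (b) hold, that $a^*$ is best in every round, and that $\hat a\ne a^*$. Under any $\kappa$-source, the test accepts with probability at most $3e^{-\ell}$.

Call a probability *negligible* if it is $O(\ell^{-j})$ for every $j$, uniformly over sources, pasts and instances with the given $\boldsymbol\Delta$.

**Lemma 6.** Under Assumption 1, suppose that $\hat a=a^*$ and $\frac12(\Delta_b\wedge d)\le g_b\le\Delta_b\wedge d$ for all $b\ne a^*$. Then the test rejects with negligible probability.

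### 4.3 The CAR Strategy for Unknown Gaps

A short pilot supplies the guess.

**Algorithm 1: Condense and Reseed (CAR).** For attempts $j=1,2,\dots$:

1. Set $\ell=\ell_j=\ln(3\cdot2^j/\delta)$, $T_0=\lceil\sqrt\ell\,\rceil$ and $s=\ell^{-1/8}$.
2. Apply Lemma 3 to the uniform law on $[K]^{T_0}$, and follow the resulting plan. Over these rounds, compute $\hat m_a=\frac K{T_0}\sum_t\mathbb I\{A_t=a\}X_t$.
3. Let $\hat a\in\arg\max_a\hat m_a$. For $b\ne\hat a$, let $g_b=d\wedge\max\{s,\ s\lfloor(\hat m_{\hat a}-\hat m_b)/s-1\rfloor\}$.
4. Run the test on $(\hat a,\boldsymbol g,\ell)$. If it accepts, stop and recommend $\hat a$.

**Theorem 7.** CAR is robustly $\delta$-correct. For every gap vector $\boldsymbol\Delta$,

$$\limsup_{\delta\to0}\ \sup\ \frac{\mathbb E[\tau]}{\ln(1/\delta)}\le(1+12\eta)\,V\,T^*(\boldsymbol\Delta\wedge d),$$

where the supremum is over all instances with gaps $\boldsymbol\Delta$ and all $\kappa$-sources.

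Theorem 5, Lemma 6 and Theorem 7 are proved in Appendix C.

## 5 Lower Bounds

The first ingredient is a converse to Lemma 3.

**Lemma 8.** For every $f:\{0,1\}^n\to[0,\infty)$ there is a $\kappa$-source, not depending on the history, with $\mathbb Ef(\omega)\ge\|f\|_p$. The norm is taken under fair coins.

In particular, the source can raise an event of fair probability $\beta$ to probability $\beta^\kappa$. On a deterministic instance, the learner's error is an event of the coins alone. A $\delta$-correct learner must therefore have error at most $\delta^{1/\kappa}$ on such an instance when its coins are fair.

The second ingredient is a hard instance whose rewards never overshoot. Translating a bounded shift law gives Fisher information at least $\pi^2/U^2$, which is the value that Zierahn et al. obtain from the raised cosine law. We use a small amount of arm-dependent noise to *tilt* the law instead. This brings the information down to nearly $1/U^2$.

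**Lemma 9.** Let $J$ be an integer and $h=U/(J+2)$. For $J\ge2$ there are a law $\beta$ on $\{-Jh,\dots,Jh\}$ and a symmetric positive law $\nu$ on $\{-(J+1)h,\dots,(J+1)h\}$, of variance $v$, with the following properties. First, $v\to U^2$ as $J\to\infty$. Second, for all small enough $|\theta|$ there is a kernel $q_\theta$ such that:

- $q_\theta(\cdot\mid u)$ is supported on $\{u-h,u,u+h\}$ and has mean $u+\theta$;
- $\sum_u\beta(u)\,q_\theta(x\mid u)=\nu_\theta(x):=\nu(x)(1+\theta x/v)$.

**Theorem 10.** Fix a gap vector $\boldsymbol\Delta$ and $\zeta>0$. In each case below, for every small enough $\varepsilon>0$ there is an instance with gaps $\varepsilon\boldsymbol\Delta$ on which, with fair coins,

$$\liminf_{\delta\to0}\frac{\mathbb E[\tau]}{\ln(1/\delta)}\ge(V'-\zeta)\,T^*(\varepsilon\boldsymbol\Delta).$$

- (i) $V'=\sigma^2+U^2$, for all $\delta$-correct learners.
- (ii) $V'=U^2/\kappa$, for all robustly $\delta$-correct learners, and for all $\delta$-correct learners if $K=2$.
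- (iii) $V'=U^2/(\pi^2\kappa)$, for all $\delta$-correct learners.

The proofs are in Appendix D. To compare with Theorem 7, let

$$\mathsf T(\boldsymbol\Delta)=\limsup_{\delta\to0}\ \inf_{\text{learners}}\ \sup_{\text{instances, sources}}\frac{\mathbb E[\tau]}{\ln(1/\delta)},$$

where the instances have gaps $\boldsymbol\Delta$. Letting $\varepsilon\to0$ and then $\eta,\zeta\to0$ in the two theorems gives our main result.

**Corollary 11.** Over robustly $\delta$-correct learners,

$$\lim_{\varepsilon\to0}\frac{\mathsf T(\varepsilon\boldsymbol\Delta)}{T^*(\varepsilon\boldsymbol\Delta)}=\max\Big\{\sigma^2+U^2,\ \frac{U^2}\kappa\Big\}.$$

The same holds over $\delta$-correct learners if $K=2$ or $\kappa\ge U^2/(\sigma^2+U^2)$. In the remaining case, every limit point of the ratio lies in $[V/\pi^2,V]$.

## 6 Discussion & Conclusion

Shifting Means requires randomisation, but the coins can be far from fair. For $U=1$ and $\sigma^2=1/4$, the values in the experiments of Zierahn et al., coins that can be guessed 57% of the time cost nothing to leading order in the worst case. For $\sigma=U$ the figure is 70%. Beyond the threshold, the cost is proportional to $1/\kappa$ and no longer depends on the noise level.

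Two questions remain. The first is whether tables computable in polynomial time can attain the same constant. The second concerns the remaining case of Corollary 11. Under exactly constant gaps, additional arms might certify noise even without overshoots, so the factor $\pi^2$ there need not be an artefact of the proof.

## References

- Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, A. Malek, M. Valko. Best of both worlds: stochastic & adversarial best-arm identification. *COLT*, 2018.
- S. Beigi, O. Etesami, A. Gohari. Deterministic randomness extraction from generalized and distributed Santha–Vazirani sources. *SIAM J. Comput.*, 2017.
- F. Brandão et al. Realistic noise-tolerant randomness amplification using finite number of devices. *Nature Communications*, 2016.
- B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.*, 1988.
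- R. Colbeck, R. Renner. Free randomness can be amplified. *Nature Physics*, 2012.
- Y. Dodis, A. López-Alt, I. Mironov, S. Vadhan. Differential privacy with imperfect randomness. *CRYPTO*, 2012.
- Y. Dodis, S. J. Ong, M. Prabhakaran, A. Sahai. On the (im)possibility of cryptography with imperfect randomness. *FOCS*, 2004.
- Y. Dodis, Y. Yu. Overcoming weak expectations. *TCC*, 2013.
- D. Doron, D. Moshkovitz, J. Oh, D. Zuckerman. Almost Chor–Goldreich sources and adversarial random walks. *STOC*, 2023.
- A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
- J. Goodman, X. Li, D. Zuckerman. Improved condensers for Chor–Goldreich sources. *FOCS*, 2024.
- Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.
- E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
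- S.-J. Kim. Nearly optimal best arm identification for semiparametric bandits. arXiv:2604.03969, 2026.
- A. Krishnamurthy, Z. S. Wu, V. Syrgkanis. Semiparametric contextual bandits. *ICML*, 2018.
- O. Reingold, S. Vadhan, A. Wigderson. A note on extracting randomness from Santha–Vazirani sources. Manuscript, 2004.
- P. Rosenbaum. Design sensitivity in observational studies. *Biometrika*, 2004.
- M. Santha, U. Vazirani. Generating quasi-random sequences from semi-random sources. *JCSS*, 1986.
- L. Zierahn, W. M. Koolen, S. Agrawal, C. Katsimerou, D. van der Hoeven. Best arm identification for bandits with shifting means. arXiv:2610.10488, 2026.

## A Fresh Coins and Fixed Plans Fail – Details

This appendix uses Lemmas 8 and 9, whose proofs in Appendix D do not depend on it. We begin with two tools that are also used for Theorem 10.

**Lattice instances.** Take $J$ so large that $h<\sigma$, and draw $u_t\sim\beta$ independently in each round. In the *pure lattice instance*, arm $a$ pays $L_{t,a}\sim q_{\theta_a}(\cdot\mid u_t)$. In the *noisy lattice instance* we add an independent $\mathcal N(\phi_a,\sigma_1^2)$ variable, where $\sigma_1^2=\sigma^2-h^2$.

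By Hoeffding's lemma, $L_{t,a}$ is $h^2$-sub-Gaussian given $u_t$. For small parameters, both instances therefore satisfy Assumption 1, with means $u_t+\theta_a$ and $u_t+\theta_a+\phi_a$ respectively. To the learner they are stationary bandits with arm laws $\nu_{\theta_a}$ and $\nu_{\theta_a}*\mathcal N(\phi_a,\sigma_1^2)$.

The family $\nu_\theta$ has finite support and Fisher information $1/v$ at zero. Hence

$$\mathrm{KL}(\nu_\theta\|\nu_{\theta'})=\frac{(\theta-\theta')^2}{2v}+O(\varepsilon^3)\qquad\text{for }\theta,\theta'=O(\varepsilon).\tag{4}$$

**Lemma 12 (ties).** Let the rewards $X_{t,a}\in[-U,U-h]$ be deterministic functions of $H_{t-1}$, where $0<h\le\sigma$. Suppose that an arm $c$ satisfies $X_{t,c}\ge X_{t,a}$ for all $t$ and $a$. Under any $\kappa$-source, a robustly $\delta$-correct learner has $\mathbb P\{\tau<\infty,\ \tilde a\ne c\}\le\delta$. If the differences $X_{t,c}-X_{t,a}$ are constant, then $\delta$-correctness suffices.

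*Proof.* In each round, independently with probability $\lambda>0$, add $h$ to the reward of arm $c$. The result satisfies (a) and (b), has $c$ as its strictly best arm, and satisfies (c) if the differences are constant. The law of the first $t$ rounds changes by at most $t\lambda$ in total variation. Hence $\mathbb P\{\tau\le t,\ \tilde a\ne c\}\le\delta+t\lambda$. Let $\lambda\to0$ and then $t\to\infty$. ∎

**Proof of Proposition 1.** Let $P$ be the law of the history under the pure lattice instance with $\theta_a=-\Delta_a$ and fair coins. We reproduce $P$ using tied arms and biased coins.

Given $H_{t-1}$, let $A(\omega)$ be the arm chosen from the fresh coins $\omega$, and let $\boldsymbol w_t$ be its law under fair coins. Put $\bar\nu_t=\sum_aw_{t,a}\nu_{\theta_a}$. Fix numbers $e_1,e_2,\ldots\in(0,1)$. In round $t$, let every arm pay the $e_t$-quantile $B_t$ of $\bar\nu_t$. Let the coins of round $t$ have density

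$$\nu_{\theta_{A(\omega)}}(B_t)\,/\,\bar\nu_t(B_t)$$

with respect to fair coins.

For small gaps this density lies in $[1-\gamma,1+\gamma]$, where $\gamma=2^{1-\kappa}-1>0$. Each coin then takes either value with conditional probability at most $(1+\gamma)/2=2^{-\kappa}$, as observed by Reingold et al. (2004). So this is a $\kappa$-source. By Lemma 12 with any $c\ne a^*$, the learner recommends $a^*$ with probability at most $\delta$.

Now average over independent uniform $e_t$. Given $H_{t-1}$, the pair $(A_t,X_t)$ equals $(a,x)$ with probability $w_{t,a}\nu_{\theta_a}(x)$, so the history has law $P$. Thus $P\{\tau<\infty,\ \tilde a=a^*\}\le\delta$. Correctness on the lattice instance gives $P\{\tau<\infty,\ \tilde a\ne a^*\}\le\delta$. ∎

**Proof of Proposition 2.** Let $V_1=v/\kappa+\sigma_1^2$. Take the noisy lattice instance with parameters $(\theta,\phi)$ for arm 1 and $(-\theta,-\phi)$ for arm 2, where

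$$\theta=\frac{\Delta v}{2\kappa V_1},\qquad\phi=\frac{\Delta\sigma_1^2}{2V_1}.$$

The gap is $\Delta$. Fix a horizon $t$. Let $P$ be the joint law of the fair coins $\omega$, the lattice parts $L$ and the Gaussian parts $N$ of the first $t$ observed rewards. Let $Q$ be the same law with $\theta=\phi=0$. Since the arms are a function of $\omega$,

$$dP/dQ=\Lambda_1(\omega,L)\,\Lambda_2(\omega,N).$$

By symmetry, under $P$ each $\ln\Lambda_i$ is a sum of $t$ i.i.d. terms. Their means are $I_1=\mathrm{KL}(\nu_\theta\|\nu)$ and $I_2=\phi^2/(2\sigma_1^2)$. By (4),

$$I:=\kappa I_1+I_2=\frac{\Delta^2}{8V_1}+O(\Delta^3).$$

Let $E=\{\tau\le t,\ \tilde a=1\}$ and $f(\omega,L)=Q(E\mid\omega,L)$. For fixed $L$, the environment under $Q$ has shifts $L$, Gaussian noise and tied arms. Over $t$ rounds it is a total variation limit of instances in which arm 2 is best. So $E$ has probability at most $\delta$ under every $\kappa$-source. Apply Lemma 8 to the runs that read at most $n$ coins, and let $n\to\infty$. This gives $\|f(\cdot,L)\|_p\le\delta$ for every $L$.

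For $l_1,l_2>0$, Hölder's inequality and $\mathbb E_Q\Lambda_1=1$ now give

$$P(E,\ \Lambda_1\le l_1,\ \Lambda_2\le l_2)\le l_2\,\mathbb E_Q\big[f\Lambda_1\mathbb I\{\Lambda_1\le l_1\}\big]\le\delta\,l_1^{\kappa}\,l_2.$$

Fix $\lambda\in(0,1)$. Choose $t=\lfloor(1-\lambda)\ln(1/\delta)/I\rfloor$ and $l_i=e^{(1+\lambda)tI_i}$. The right side is then at most $\delta^{\lambda^2}$. By the law of large numbers, $P(E)\to0$ as $\delta\to0$. Hence $P\{\tau\le t\}\le P(E)+\delta\to0$, and $\liminf\mathbb E[\tau]/\ln(1/\delta)\ge(1-\lambda)/I$. Let $\lambda\to0$. The claim follows by taking $J$ large and then $\Delta$ small. ∎

## B Upper Bound – The Two Tables – Details

We use the following consequence of Assumption 2. Given the past, any $j$ consecutive coins take each value in $\{0,1\}^j$ with probability at most $2^{-\kappa j}$.

**Proof of Lemma 3.** Draw the entries of $F$ independently from $\rho$. For nonempty $E\subseteq\Omega$, let $j=\lfloor\log_2(1/\rho(E))\rfloor\le D$. Call a prefix in $\{0,1\}^{n-j}$ *heavy* for $E$ if at least $n+3$ of its $2^j$ completions are mapped into $E$.

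Since $2^j\rho(E)\le1$, a prefix is heavy with probability at most $1/(n+3)!\le2^{-n-2}$, independently of the other prefixes. So $E$ has at least $|\Omega|$ heavy prefixes with probability at most $(2^n2^{-n-2})^{|\Omega|}=4^{-|\Omega|}$. There are fewer than $2^{|\Omega|}$ nonempty sets $E$. We can therefore fix $F$ so that each has fewer than $|\Omega|$ heavy prefixes.

Split according to whether the prefix of $\omega$ is heavy. Using $|\Omega|\le2^D$ and $\kappa n\ge D+2\kappa j$, we obtain

$$\mathbb P\{F(\omega)\in E\}\le|\Omega|\,2^{-\kappa(n-j)}+(n+2)2^{-\kappa j}\le(n+3)2^{-\kappa j}\le2(n+3)\rho(E)^\kappa.$$

Now let $\|f\|_{L^p(\rho)}=1$. Then $f\le2^D$, and Markov's inequality gives $\rho\{f>u\}^\kappa\le1/u$. Since $n\ge3D\ge3$,

$$\mathbb Ef(F(\omega))\le1+\int_1^{2^D}\frac{2(n+3)}u\,du\le1+2(n+3)D\le2n^2.\qquad∎$$

**Proof of Lemma 4.** Draw the entries of $G$ independently from $\rho$. Fix $S\subseteq\{0,1\}^r$ of size $N$, a set $\mathcal Y'\subseteq\mathcal Y$ of size $M$, and events $E_y\subseteq\Omega$ for $y\in\mathcal Y'$. By Hoeffding's inequality,

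$$\frac1{NM}\sum_{x\in S}\sum_{y\in\mathcal Y'}\big(\mathbb I\{G(x,y)\in E_y\}-\rho(E_y)\big)\le\alpha\tag{5}$$

fails with probability at most $e^{-2NM\alpha^2}$. The number of choices is at most $2^{rN+M(|\Omega|+\log_2|\mathcal Y|)}\le2^{2NM\alpha^2}$. So some $G$ satisfies (5) for all of them.

The law of $\xi$ has point masses at most $1/N$, and is therefore a mixture of uniform laws on sets of size $N$. Suppose that $M$ values of $y$ had distance greater than $\alpha$. Their witnessing events would then violate (5) for one of these sets. ∎

## C Upper Bound – Correctness and Sample Complexity – Details

In this appendix, $C$ denotes constants that depend only on $U,\sigma,\kappa$. Put $\bar\mu_{t,a}=\mathbb E[X_{t,a}\mid H_{t-1}]\in[-U,U]$. By (a) and (b), $\mathbb E[X_{t,a}^2\mid H_{t-1}]\le\sigma^2+U^2$, and each higher conditional moment is bounded by a constant.

Equalisation in (1) gives $W_bg_b^2=2V\Gamma$. Since $W_b\le\min\{w_{\hat a},w_b\}$, for $A\sim\boldsymbol w$ we have

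$$|c_b(A)|\le\frac dV,\qquad\mathbb Ec_b(A)=0,\qquad\mathbb Ec_b(A)^2=\frac{2\Gamma}V,\qquad\mathbb E|c_b(A)|^3\le Cd\,\Gamma.\tag{6}$$

We compare the real test with two idealisations. In the *hybrid* test, the second plan is replaced by an independent draw from $\rho$. In the *fair* test, both plans are independent draws from $\rho$.

**Lemma 13.** The laws of the history in the real and hybrid tests are within total variation distance $2e^{-\ell}$.

*Proof.* Condition on the past and on $\omega$. This fixes the first plan and the law of $\xi$. It therefore fixes the at most $M$ exceptional values of $y$ in Lemma 4. The coins $\xi$ are not used up to round $t_0$, so they are independent of the history up to $t_0$.

If $t_0<T$, then $Y$ has exactly $k$ nonzero entries. By (2), any particular such pattern has probability at most $e^{-k\eta^2U^2/(2\sigma^2)}\le e^{-\ell}/M$. So the test reseeds with an exceptional $Y$ with probability at most $e^{-\ell}$. For any other $Y$, the law of the second plan given the history up to $t_0$ is within $e^{-\ell}$ of $\rho$. ∎

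**Proof of Theorem 5.** Take $b=a^*$ and drop the index $b$.

*One round.* For all real $x$,

$$e^{x-x^2/2}\le1+x+|x|^3.$$

For $x\ge0$ this follows from $\ln(1+x)\ge x-x^2/2$. For $x=-y<0$, the function $\chi(y)=e^{-y-y^2/2}$ has $\chi(0)=1$, $\chi'(0)=-1$, $\chi''(0)=0$ and $\chi'''(y)\le2(1+y)\chi(y)\le2$. Taylor's theorem gives the claim.

Fix $H_{t-1}$ and let $u=\bar\mu_{t,a^*}$. We have $\bar\mu_{t,\hat a}\le u$ and $c(\hat a)>0$, while $c$ vanishes outside $\{\hat a,a^*\}$. So for every arm $a$,

$$\varphi(a):=\mathbb E\big[e^{x_t-x_t^2/2}\mid H_{t-1},A_t=a\big]\le1+c(a)u+C|c(a)|^3.$$

For $q\in\{1,p\}$ and $|y|\le1/2$, we have $(1+y)^q\le1+qy+\frac{q(q-1)}2y^2+C|y|^3$. Together with (6), this gives, for small $d$,

$$\|\varphi\|_{L^q(\boldsymbol w)}\le\exp\Big(\frac{(q-1)U^2}V\Gamma+Cd\,\Gamma\Big).$$

Require $Cd\le\eta$. The event $\{t\le t_0\}$ is determined by $H_{t-1}$. So by (3), the function $\psi(a)=\mathbb E[e^{z_t}\mid H_{t-1},A_t=a]$ satisfies

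$$\|\psi\|_{L^p(\boldsymbol w)}\le1\ \text{ if }t\le t_0,\qquad\|\psi\|_{L^1(\boldsymbol w)}\le1\ \text{ if }t>t_0.\tag{7}$$

*Before reseeding.* Let $f_t(H_{t-1};a_t,\dots,a_T)$ be the conditional expectation of $\exp\sum_{i=t}^{t_0}z_i$ when the first plan continues with $a_t,\dots,a_T$. We show by backward induction that, for every history, $f_t$ has $L^p$ norm at most 1 under independent arms with law $\boldsymbol w$.

If $t>t_0$, then $f_t=1$. Otherwise,

$$f_t(H_{t-1};a_t,\dots,a_T)=\mathbb E\big[e^{z_t}f_{t+1}(H_t;a_{t+1},\dots,a_T)\mid H_{t-1},A_t=a_t\big].$$

The law of $X_t$ in this expression does not depend on $a_{t+1},\dots,a_T$. By Minkowski's integral inequality and the induction hypothesis, the $L^p$ norm in those variables is at most $\psi(a_t)$. Taking the norm in $a_t$ and using (7) completes the induction.

*Conclusion.* In the hybrid test, the second part of (7) shows that the rounds after $t_0$ contribute a factor of conditional mean at most 1. Hence, by Lemma 3,

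$$\mathbb E\exp\sum_{t=1}^Tz_t\le\mathbb Ef_1(F(\omega))\le2n^2.$$

By Markov's inequality, the hybrid test accepts with probability at most $e^{-\ell}$. Lemma 13 adds $2e^{-\ell}$. ∎

**Proof of Lemma 6.** Under the hypotheses, $\Gamma$ and $\min_aw_a$ are bounded below by positive constants that do not depend on $\ell$. So $T$, $n$ and $r$ are $O(\ell)$, and $\ln M=2\ell+O(\ln\ell)$. For large $\ell$ we thus have $\ln(2n^2)\le\eta\ell$ and $k\le8\sigma^2\ell/(\eta^2U^2)$. Require $d\le\eta^3U^2/(4\sigma^2)$, so that $dk/2\le\eta\ell$.

Consider the fair test first. There $A_t\sim\boldsymbol w$ independently of $H_{t-1}$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid H_{t-1}]$, fix $b\ne a^*$ and drop the index $b$. Define

$$z_t'=z_t+\tfrac d2\,\mathbb I\{t\le t_0\text{ and }t\text{ is an overshoot}\}.$$

In every round, $\mathbb E_tx_t=W_bg_b\Delta_b/V\ge2\Gamma$.

For $t>t_0$, (6) gives $\mathbb E_tx_t^2\le2\Gamma(\sigma^2+U^2)/V\le2\Gamma$. Hence $\mathbb E_tz_t'\ge(1-\eta)\Gamma$.

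For $t\le t_0$, we use

$$x_t^2\le c(A_t)^2(1+\eta)^2U^2+d\,\mathbb I\{t\text{ is an overshoot}\}+|x_t|^3/\sqrt d.$$

Together with (6), this gives

$$\mathbb E_tz_t'\ge\Gamma\Big(2-\frac{\big((1+\eta)^2+p-1\big)U^2}V-C\sqrt d-\eta\Big)\ge(1-5\eta)\Gamma.$$

The last step uses $pU^2\le V$ and our final requirement, $C\sqrt d\le\eta$.

The martingale differences $z_t'-\mathbb E_tz_t'$ have bounded moments of every order. By Burkholder's inequality, their sum has $2j$-th moment $O(T^j)$ for every $j$. So the sum is at least $-\eta\Gamma T$, except with negligible probability. In that case, since $\eta\le1/18$,

$$\sum_{t=1}^Tz_t\ge(1-6\eta)\Gamma T-\frac{dk}2\ge(1-6\eta)(1+12\eta)\ell-\eta\ell\ge(1+\eta)\ell.$$

A union bound over $b$ shows that the fair test rejects with negligible probability $\epsilon_\ell$.

Let $f\in[0,1]$ be the rejection probability of the hybrid test, as a function of the first plan. Then $\|f\|_{L^p(\rho)}\le(\mathbb E_\rho f)^\kappa=\epsilon_\ell^\kappa$. By Lemmas 3 and 13, the real test rejects with probability at most $2n^2\epsilon_\ell^\kappa+2e^{-\ell}$, which is negligible. ∎

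**Proof of Theorem 7.** By Theorem 5, the error probability is at most $\sum_j3e^{-\ell_j}=\delta$.

Call a pilot *accurate* if $|\hat m_a-\hat m_b-(\Delta_b-\Delta_a)|\le s$ for all $a,b$. Under a uniform plan, each of these errors is an average of $T_0$ martingale differences with bounded moments. Since $s\sqrt{T_0}\ge\ell^{1/8}$, Burkholder's inequality makes inaccuracy negligible. Lemma 3 transfers this to the real pilot, exactly as in the previous proof.

For large $\ell$, an accurate pilot gives $\hat a=a^*$ and $(\Delta_b\wedge d)-3s\le g_b\le\Delta_b\wedge d$. The attempt then lasts at most

$$(1+12\eta+o(1))\,V\,T^*(\boldsymbol\Delta\wedge d)\,\ell$$

rounds, and Lemma 6 applies to it. Consequently, attempt $j$ fails to stop with conditional probability $O(\ell_j^{-4})$.

Whatever the pilot returns, $g_b\ge s\wedge d$. Uniform weights in (1) then give $T^*(\boldsymbol g)\le4K/(s\wedge d)^2$, so attempt $j$ always lasts $O(\ell_j^{5/4})$ rounds. Therefore

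$$\mathbb E[\tau]\le(1+12\eta+o(1))\,V\,T^*(\boldsymbol\Delta\wedge d)\,\ell_1+\sum_{j\ge1}O\big(\ell_{j+1}^{5/4}\ell_j^{-4}\big).$$

The sum tends to zero as $\delta\to0$, and $\ell_1=\ln(6/\delta)$. ∎

## D Lower Bounds – Details

**Proof of Lemma 8.** We use induction on $n$, the case $n=0$ being trivial. Let $u\ge u'$ be the $L^p$ norms of the two functions obtained by fixing the first coin. Let the source choose the value with the larger norm with probability $2^{-\kappa}\ge\frac12$, and then continue by induction. It remains to check that

$$2^{-\kappa}u+(1-2^{-\kappa})u'\ge\Big(\frac{u^p+u'^p}2\Big)^{1/p}.$$

As functions of $u'\in[0,u]$, the left side is affine and the right side is convex. They agree at both endpoints. ∎

**Proof of Lemma 9.** Let $\beta$ be symmetric and positive, with total mass $1-1/J$ on $\pm Jh$. Let $q_0(\cdot\mid u)$ be uniform on $\{u-h,u,u+h\}$, and let $\nu=\sum_u\beta(u)q_0(\cdot\mid u)$. Then $(1-1/J)J^2h^2\le v\le U^2$, so $v\to U^2$.

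Write $[x]$ for the point mass at $x$, and put

$$\nabla_u=\frac{[u+h]-[u-h]}{2h},\qquad\nabla_u^2=[u-h]-2[u]+[u+h].$$

The signed measures $x\nu(x)/v$ and $\sum_u\beta(u)\nabla_u$ both have total mass 0 and first moment 1. Their difference thus has mass 0 and first moment 0. On $2J+3$ points, such measures form a space of dimension $2J+1$. The $2J+1$ measures $\nabla_u^2$ lie in this space and are linearly independent. So the difference equals $\sum_u\lambda_u\nabla_u^2$ for some real numbers $\lambda_u$. Define

$$q_\theta(\cdot\mid u)=q_0(\cdot\mid u)+\theta\,\nabla_u+\theta\,\frac{\lambda_u}{\beta(u)}\nabla_u^2.$$

For small $|\theta|$ this is a probability law with mean $u+\theta$, and its $\beta$-mixture is $\nu_\theta$. ∎

**Proof of Theorem 10.** Put $m_a=-\varepsilon\Delta_a$. For $b\ne a^*$ and $y\in[0,\varepsilon\Delta_b]$, let $\boldsymbol m'$ agree with $\boldsymbol m$, except that $m'_{a^*}=m'_b=-y$. Some arm $c\ne a^*$ maximises $\boldsymbol m'$. Let $E=\{\tau<\infty,\ \tilde a=a^*\}$.

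In each case we give an instance with gaps $\varepsilon\boldsymbol\Delta$ that appears to the learner as a stationary bandit $(P_a)$. For each $(b,y)$ we also give a stationary bandit $(Q_a)$. With fair coins they will satisfy

$$\mathrm{KL}(P_a\|Q_a)\le\frac{(m_a-m_a')^2}{2v_0}+o(\varepsilon^2)\quad\text{and}\quad Q(E)\le\delta^q,\tag{8}$$

uniformly in $(b,y)$, for constants $v_0$ and $q$.

We first show that (8) suffices. We may assume that $\mathbb E[\tau]<\infty$, so that $P(E)\ge1-\delta$. Let $w_a\mathbb E[\tau]$ be the expected number of pulls of arm $a$. The chain rule and data processing, as in Kaufmann et al. (2016, Lemma 1), give

$$\mathbb E[\tau]\sum_aw_a\mathrm{KL}(P_a\|Q_a)\ge\mathrm{kl}\big(P(E),Q(E)\big)\ge(1-\delta)\,q\ln\tfrac1\delta-\ln2.$$

The minimum over $y$ of $\sum_aw_a(m_a-m_a')^2$ is $W_b\varepsilon^2\Delta_b^2$. By (1), this is at most $2/T^*(\varepsilon\boldsymbol\Delta)$ for some $b$. Hence

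$$\liminf_{\delta\to0}\frac{\mathbb E[\tau]}{\ln(1/\delta)}\ge\big(qv_0-o(1)\big)\,T^*(\varepsilon\boldsymbol\Delta)\qquad(\varepsilon\to0).$$

*Case (i).* Let $v_0=v+\sigma_1^2$. For $P$, use the noisy lattice instance with $\theta_a=m_av/v_0$ and $\phi_a=m_a\sigma_1^2/v_0$. Define $Q$ in the same way from $\boldsymbol m'$, after adding $\varepsilon^2$ to $m_c'$.

Then $Q$ is an instance with unique best arm $c$, so $Q(E)\le\delta$. The divergence of a sum of independent variables is at most the sum of their divergences. With (4), this gives (8) for $q=1$. Finally, $v_0\to\sigma^2+U^2$ as $J\to\infty$.

*Case (ii).* Use the pure lattice instance with $P_a=\nu_{m_a}$, and let $Q_a=\nu_{m_a'}$. The divergence bound holds with $v_0=v$, by (4).

Realise $Q$ by drawing a table of rewards in advance. Row $t$ consists of the $e_t$-quantiles of the laws $Q_a$, for independent uniform $e_t$. Since $\nu$ is centred, $\sum_{x>u}x\nu(x)\ge0$ for every $u$. So $\nu_\theta$ is stochastically increasing in $\theta$, and arm $c$ is weakly best in every row. If $K=2$, the two columns are identical.

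Lemma 12 therefore applies to every realised table, and gives $E$ probability at most $\delta$ under every $\kappa$-source. For a fixed table, $E$ is an event of the coins. Apply Lemma 8 to the runs in $E$ that read at most $n$ coins, and let $n\to\infty$. This shows that $E$ has fair probability at most $\delta^{1/\kappa}$. Averaging over tables gives (8) with $q=1/\kappa$. Finally, $qv_0\to U^2/\kappa$ as $J\to\infty$.

*Case (iii).* Fix $R<R'<U$. Let $f(x)=R^{-1}\cos^2(\pi x/2R)$ on $[-R,R]$ be the raised cosine density used by Zierahn et al. Let $f_\varepsilon$ be the mixture of $f$, with weight $1-\varepsilon^3$, and the uniform density on $[-R',R']$.

Under $P$, arm $a$ pays $u_t+m_a$ with $u_t\sim f$. Under $Q$, it pays $u_t+m_a'$ with $u_t\sim f_\varepsilon$. Every realised table of $Q$ has constant differences. So Lemmas 12 and 8 give $Q(E)\le\delta^{1/\kappa}$ for all $\delta$-correct learners, as in case (ii).

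For the divergence, let $s=m_a-m_a'=O(\varepsilon)$ and $g=f(\cdot-s)$. Write

$$\mathrm{KL}(P_a\|Q_a)=\int\Big(g\ln\frac g{f_\varepsilon}-g+f_\varepsilon\Big).$$

On $|x|\ge R-\varepsilon^{3/4}$, both densities have mass $O(\varepsilon^{9/4})$, and $g/f_\varepsilon=O(\varepsilon^{-3})$. This region contributes $o(\varepsilon^2)$. Elsewhere $g/f_\varepsilon\to1$ uniformly, so the integrand is $(2+o(1))(\sqrt g-\sqrt{f_\varepsilon})^2$. Moreover,

$$\|\sqrt g-\sqrt f\|_2\le|s|\,\|(\sqrt f)'\|_2=\frac{\pi|s|}{2R},\qquad\|\sqrt f-\sqrt{f_\varepsilon}\|_2^2\le\|f-f_\varepsilon\|_1\le2\varepsilon^3.$$

Thus (8) holds with $v_0=R^2/\pi^2$ and $q=1/\kappa$. Taking $R$ close to $U$ completes the proof. ∎
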